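# Longer Windows Provably Strengthen Black-Box Adversarial Detection, up to Length About $\epsilon^{-2}$ on Gaussian Data

Claude

*Autonomous unpublished manuscript*

**Abstract.** *Statistical adversarial detection* (SAD) tests a window of inputs instead of a single input. Its premise is that a long enough window exposes adaptive attacks that no per-example detector can see. We determine how far this premise holds for standard Gaussian data in $\mathbb R^d$ and $\ell_\infty$ budget $\epsilon$.

(1) **A hierarchy.** For fixed $\xi>0$, large $d$ and every large $M\le d^{1-\xi}$, we construct a random task with a very large synthetic model. On it, a window of length $M\operatorname{polylog}M$ detects every attack that fools a constant fraction of the window. Yet an attack with one query per input evades every detector that has window length $M/\operatorname{polylog}M$ and $\exp(d^{\Omega(1)})$ queries to the model's features. No hardness assumption is used.

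(2) **A ceiling.** Take an accurate classifier with a robust ground truth, a detector with any window length, and an attack that treats inputs independently. Either a test with window length $\tilde O(\epsilon^{-2})$, trained on samples of the attack, catches it, or the attack can be modified to evade the detector with twice the budget and almost the same success rate. Both conversions have polynomial overhead. The hierarchy shows that the exponent $2$ is optimal.

## 1 Introduction

Detectors of *adversarial examples* (AEs) that inspect one input at a time have repeatedly been broken by adaptive attacks [3]. SAD instead collects a window of $m$ inputs and tests whether they are distributed like *clean examples* (CEs) [2, 4]. The price is delay, since no alarm is raised until the window has filled.

Zhou et al. [1] design uncertainty-aware statistics that reduce this delay. Under their adaptive attack, the measured power is $0.818$ at $m=10$ and reaches $1$ at $m=30$. They present this recovery as a central advantage of SAD over per-example detection.

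Their consistency theorems assume that the attack changes the quantity being tested, which an adaptive attacker tries to avoid. Their experiments cannot exclude a better per-example detector or a better attack. This leaves two questions. *Can a window ever do what no per-example detector can, against all adaptive attacks? If so, does waiting longer keep helping?*

Our contributions are:

1. We prove a window hierarchy for query-bounded detectors (Theorem 1). On suitable Gaussian tasks, a prescribed window length is both necessary and sufficient, up to logarithmic factors. Additional queries and labelled data, even in superpolynomial amounts, cannot replace it.
2. We prove a ceiling for any data distribution that has a noise kernel with good expansion (Theorem 2). An attack that survives a short, trained test can be amplified to survive any given long-window detector.
3. For Gaussian data and $\ell_\infty$ attacks, the two results meet at window length $\epsilon^{-2}$, up to an arbitrarily small loss in the exponent (Corollaries 3 and 4).

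Appendix A discusses the scope of these results, and Appendix B covers related work.

## 2 Statistical Adversarial Detection with Bounded Resources

### 2.1 Detecting AEs under Adaptive Attacks

**Tasks.** A task consists of a clean distribution $\mathbb P$ on $\mathcal X\subseteq\mathbb R^d$, a ground truth $h$, and a feature map $F$. The classifier's prediction $f(z)$ is a function of $F(z)$. When a task is random, the detector knows its law, and all probabilities include the draw of the task.

**Attacks.** An attack with budget $\epsilon$ receives i.i.d. CEs $X_1,\dots,X_m$ and outputs $Y_1,\dots,Y_m$ with $\|Y_i-X_i\|_\infty\le\epsilon$. It may know the whole task and treat the window jointly. Example $i$ is *successful* if $f(Y_i)\ne h(X_i)$, and the *success rate* is the expected fraction of successful examples. An attack is *example-wise* if it applies one Markov kernel independently to each input.

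**Detectors.** A detector is a randomized procedure that reads the window and may raise an alarm. A *query* is an evaluation of $F$ at an adaptively chosen point, or a draw of a labelled CE $(X,h(X))$. Computation between queries is unrestricted. The *advantage* against an attack is the power minus the Type-I error. Per-example detection is the case $m=1$.

This model includes the tests of [1, 4], which use the network only through feature evaluations.

### 2.2 Why a Window Helps, and Why It Stops Helping

A detector that could evaluate a robust $h$ would simply compare it with $f$. Any benefit of a window must therefore come from limited resources. Two mechanisms govern this benefit.

**Mechanism 1 (Evidence can be hidden but not created).** Suppose an attacker can make active features disappear but cannot add any. Each successful attack then lowers a count. The change may be far smaller than the count's natural spread, so that only an average over many inputs reveals it.

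**Mechanism 2 (Small biases can be repaired).** An attacker can add a little noise to an AE and keep the noise only when it lowers the detector's score. On Gaussian data, this repairs biases of size about $\epsilon$. Larger biases are already visible in a window of length about $\epsilon^{-2}$.

## 3 Tasks That Need a Long Window

Let $\mathbb P=\mathcal N(0,I_d)$. The construction has positive integer parameters $J,\lambda,w,k$. Set
$$n=400k,\qquad a=8\sqrt{n/d},\qquad \epsilon=16n/\sqrt d=6400k/\sqrt d .$$
We always assume
$$k\ge\log d,\qquad \epsilon\le 1/10,\qquad J\lambda\le d,\qquad w\le\lambda. \tag{1}$$
Write $\operatorname{sgn}z\in\{\pm1\}^d$ for the sign pattern of $z$, with $\operatorname{sgn}0=1$.

### 3.1 The Model

**Units.** A unit is an independent pair $(B,g)$. Its *body* is
$$B=\{z:\operatorname{sgn}z_{i_t}=s_t\text{ for }t=1,\dots,n\},$$
where the literals $(i_t,s_t)$ are i.i.d. uniform on $[d]\times\{\pm1\}$. Its *key* $g\sim\mathcal N(0,I_d)$ defines the *switch*
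$$S=\{z:\langle g,\operatorname{sgn}z\rangle\ge\sqrt{nd}\}.$$
The unit is *active* at $z$ if $z\in B\setminus S$. For fixed $z$, we have $\Pr(z\in B)=2^{-n}$. The probability $\sigma=\Pr(z\in S)\le e^{-n/2}$ does not depend on $z$.

**Pools and trees.** A pool consists of a Poisson number of i.i.d. units, with mean $\lambda2^n/(1-\sigma)$. The number active at a fixed point is thus $\operatorname{Poisson}(\lambda)$.

A tree has $J$ levels, with one pool at its root. Each pool above level $J$ has an independent child pool for every subset of its units. The model is a forest with one independent tree for each element of $\{\pm1\}^n$.

**Features and labels.** An input $z$ enters the tree indexed by its *address* $(\operatorname{sgn}z_1,\dots,\operatorname{sgn}z_n)$. At level $j$, let $A_j(z)$ be the set of active units in the current pool, and move to the child indexed by $A_j(z)$. Define
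$$F(z)=(A_1(z),\dots,A_J(z)),\qquad N_j(z)=|A_j(z)|,\qquad f(z)=N_J(z)\bmod 2 .$$
A query reveals the full description of these active units, including their keys.

Let $H(z)$ be the sequence of sets obtained in the same way when all switches are ignored. The ground truth $h(z)$ is the parity of the size of its last set.

### 3.2 The Deletion Attack

Given $x$, query $F(x)$ and put $\Lambda=\lambda+w$.

1. For $j=J,J-1,\dots,2$, toss a coin with heads probability $\min\{1,N_j(x)/\Lambda\}$. Let $L$ be the first level that gives heads, or $L=1$ if none does.
2. Choose a unit $U=(B,g)$ uniformly from $A_L(x)$.
3. Output $y=\sqrt{1-a^2}\,x+ag$.

If $A_L(x)$ is empty or $\|y-x\|_\infty>\epsilon$, output $x$ instead.

The perturbation switches $U$ off. Deleting a point from a size-biased Poisson sample leaves a Poisson sample, so a deletion at a level $L\ge2$ leaves almost no trace there. The failed coins bias the deeper counts, but the deletion reroutes the input away from those pools. The main remaining trace is the deletion at the root, which becomes rarer as $J$ grows.

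### 3.3 The Count Test

Let $b=2w+1$, and let $\operatorname{clip}$ denote truncation to $[-w,w]$. Read the counts as the digits of one number:
$$Z(z)=\sum_{j=1}^J b^{J-j}\operatorname{clip}(N_j(z)-\lambda).$$
Let $z_0$ be the mean of this expression for i.i.d. $\operatorname{Poisson}(\lambda)$ counts. With tolerance $\delta$, the count test raises an alarm when
$$\frac1m\sum_{i=1}^m Z(Y_i)<z_0-\delta/4 .$$
It makes one query per input.

## 4 Making an Attack Survive Long Windows, Adaptively

Now fix an arbitrary task, an example-wise attack $\mathcal A$, and a detector $\mathcal D$ with window length $M$. Fix $\alpha,\eta\in(0,1)$ and $0<\gamma\le\delta\le1/10$.

**Noise.** Let $K$ be a Markov kernel, and write $z'$ for a draw from $K(z,\cdot)$. Assume that, for $X\sim\mathbb P$,
$$\Pr(X\in E,\ X'\notin E)\ge\gamma\quad\text{whenever }\delta\le\mathbb P(E)\le1-\delta. \tag{2}$$
Let $\nu=\Pr(f(X)\ne f(X'))$ be the classifier's noise sensitivity on CEs.

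**Policies.** Given $x$, draw $y\sim\mathcal A(x)$ and then $y'$. This gives a triple $\omega=(\omega_0,\omega_1,\omega_2)=(x,y,y')$. A *policy* chooses which entry to output. Choosing $\omega_0$ is an *abort*.

**Training.** Put $T=\lceil(6M/(\delta\eta))^2\rceil$ and $\mu_1=0$. For $t=1,\dots,T$, do the following.

1. Let $\mathcal A_t$ be the example-wise attack with policy
$$\pi_t(i\mid\omega)\propto\exp\Big(-\frac{\delta}{\sqrt T}\sum_{u<t}\big[\phi_u(\omega_i)+\mu_u\mathbf 1\{i=0\}\big]\Big).$$
2. Choose a position $I\in[M]$ uniformly. Fill the earlier positions with independent outputs of $\mathcal A_t$, and the later ones with independent CEs. Draw and fix the coins and reference samples of $\mathcal D$. Let $\phi_t(z)\in\{0,1\}$ be the output of $\mathcal D$ when $z$ is placed in position $I$.
3. Draw a fresh triple $\omega$ and set $\hat a_t=\pi_t(0\mid\omega)$. Let $\mu_{t+1}$ be the projection of $\mu_t+(\hat a_t-3\delta)/(\delta\sqrt T)$ onto $[0,1/\delta]$.

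**The attack Lift.** Run the training, choose $t\in[T]$ uniformly, and apply $\mathcal A_t$ to the window.

**The detector Short.** A training run gives $\bar\phi=T^{-1}\sum_t\phi_t$ and the randomized *candidate scores*
$$R_c(z)=\mathbf 1\{\min(\bar\phi(z),\bar\phi(z'))>c\},\qquad R_f(z)=\mathbf 1\{f(z)\ne f(z')\},$$
where $c\in\{0,1/T,\dots,(T-1)/T\}$. The *gap* of a score $R$ is $ER(Y)-ER(X)$, where $Y\sim\mathcal A(X)$.

Short performs $\lceil(2M/\eta)\log(4/\alpha)\rceil$ independent runs. By sampling, it estimates both means of every candidate to within $\gamma/8$, with total failure probability at most $\alpha/4$. It keeps the candidate with the largest estimated gap. It raises an alarm when the window mean of this score exceeds its estimated clean mean by more than $3\gamma/8$.

## 5 Theoretical Analysis

All proofs are in Appendix C. We first state the hierarchy.

**Theorem 1 (Window hierarchy).** Fix an integer $J\ge1$ and $\delta\in(0,1/10]$. There is $C=C(J,\delta)$ with the following property. Let $\lambda\ge C$ and $k\ge\log d$ be integers such that
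$$d\ge Ck^4\lambda^{J+2}(\log\lambda)^J .$$
Put $M=\lambda^J$ and $w=\lceil\sqrt{8(J+1)\lambda\log\lambda}\,\rceil$. The random task of Section 3, with $\epsilon=6400k/\sqrt d$, satisfies the following.

1. *The classifier is accurate and the ground truth is robust.* We have $\Pr(f(X)\ne h(X))\le e^{-k}$. With probability at least $1-\delta$, $h$ is constant on the $\ell_\infty$ ball of radius $2\epsilon$ around $X$.
2. *Long windows stop every attack.* If $m\ge CM(\log\lambda)^{J-1}$, the count test has Type-I error at most $\delta$. For every attack with budget $2\epsilon$,
$$\Pr(\text{no alarm, and more than }\delta m\text{ examples are successful})\le\delta .$$
3. *Short windows fail for every query-bounded detector.* The deletion attack has budget $\epsilon$ and success rate at least $1-\delta$. Against it, every detector with window length $m$ and at most $e^k$ queries has advantage at most
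$$\sqrt{C(\log\lambda)^{J-1}\,m/M}+e^{-k}.$$

For $J=1$, the two window lengths agree up to a constant factor. For $m=1$ and large $M$, every per-example detector with at most $e^k$ queries flags AEs at essentially its false-alarm rate. Part 3 also covers detectors trained on the attack, since each training example costs one query to simulate.

We next bound the benefit of longer windows.

**Theorem 2 (Window ceiling).** In the setting of Section 4, assume (2), and let $\mathcal A$ have success rate $s$. With window length $m_0=\lceil8\gamma^{-2}\log(2/\alpha)\rceil$, Short has Type-I error at most $\alpha$. Moreover, at least one of the following holds.

- (a) Short has power at least $1-\alpha$ against $\mathcal A$.
- (b) Lift has success rate at least $s-\nu-6\delta$, and $\mathcal D$ has advantage at most $\eta$ against Lift.

All probabilities include the training. Both algorithms make $\operatorname{poly}(M,1/\gamma,1/\eta,\log(2/\alpha))$ calls to $\mathcal D$, $\mathcal A$, $K$, $f$ and a sampler for $\mathbb P$.

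The length $m_0$ does not depend on $M$ or $\eta$. Since $\mathcal D$ is only used as a subroutine, it may also be a white-box detector. For Gaussian data, the theorem reads as follows.

**Corollary 3.** Let $\mathbb P=\mathcal N(0,I_d)$, and let $\mathcal A$ have budget $\epsilon\le1$. Suppose that $\Pr(f(X)\neq h(X))\le\beta$, and that $h$ is constant on the $\ell_\infty$ ball of radius $\epsilon$ around $X$ with probability at least $1-\beta$. Then Theorem 2 applies with
$$m_0=O\Big(\frac{\log(d/(\delta\epsilon))\,\log(2/\alpha)}{\delta^2\epsilon^2}\Big),\qquad \nu\le3\beta,$$
and Lift has budget $2\epsilon$.

The hierarchy reaches this ceiling.

**Corollary 4.** Fix $\xi\in(0,1/2)$ and $\delta\in(0,1/10]$. For all large $d$, there is a random Gaussian task, with $\epsilon=\Theta(d^{-1/2+\xi/10})$, that satisfies Theorem 1(1) and has both of the following properties.

- A window of length $\lceil\epsilon^{-2}\rceil$ stops every attack with budget $2\epsilon$, in the sense of Theorem 1(2).
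- One attack with budget $\epsilon$ and success rate at least $1-\delta$ leaves advantage $o(1)$ to every detector with window length at most $\epsilon^{-2+4\xi}$ and at most $\exp(d^{\xi/10})$ queries.

On a finite input space, a single short test works without samples of the attack.

**Corollary 5.** Let $\mathcal X$ be finite. Suppose that $K$ satisfies (2) and moves points by at most $\epsilon$. Suppose that $\mathcal D$ has advantage greater than $\eta$ against every attack with budget $2\epsilon$ and success rate at least $s-\nu-6\delta$.

Then there exists one randomized $\{0,1\}$-valued score with gap at least $\gamma/2$ against every example-wise attack with budget $\epsilon$ and success rate at least $s$. It is a uniform mixture of $O(\gamma^{-2}\log(2|\mathcal X|))$ candidate scores. Its mean over a window of length $O(\gamma^{-2}\log(2/\alpha))$ detects each such attack, with both error probabilities at most $\alpha$.

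**Remark 6.** Deeper trees defeat even superpolynomially long windows. Suppose $k\ge\log d$ and $d\ge C(\delta)k^8$. The parameters of Section 3 can be chosen so that $f$ has error at most $e^{-k}$, and $h$ is robust at radius $\Omega_\delta(k^{-3})$ with probability at least $1-\delta$. The deletion attack then has success rate at least $1-\delta$, and it leaves advantage at most $2e^{-k}$ to every detector with window length and query count at most $e^k$.

## 6 Conclusion

Window length is a resource that model queries and reference data cannot always replace. This gives an unconditional justification for batch-level detection in the query model. On Gaussian data, its benefit extends to length about $\epsilon^{-2}$. An attack that survives trained tests of that length can, with twice the budget, be adapted to survive a given detector with a longer window.

## Appendix A. Scope and Limitations

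**Scope of the hierarchy.** Theorem 1 is a query lower bound. Its model is synthetic and much larger than the detector's query budget, and a detector that could read all the weights could evaluate $h$. The theorem makes no claim about trained image networks. Its error probabilities, including the Type-I error, are averaged over the task. For $J\ge2$, a polylogarithmic gap remains between the two window lengths.

**Scope of the ceiling.** Theorem 2 needs the expansion condition (2), which fails for well-separated clusters. Short needs clean–attacked pairs for training, so a long stream may still be useful for learning an unknown attack. Corollary 5 removes that need on finite spaces, but it proves only that the score exists. We do not know whether the factor $\log d$ in Corollary 3 is necessary.

## Appendix B. Related Works

**Batch detection.** The two-sample approach was proposed in [2], attacked in [3, 5], and strengthened in [1, 4]. Tramèr [6] reduces robust classification to per-example detection through an inefficient search. This is consistent with Theorem 1, where a robust classifier exists but the detector cannot evaluate it. Detection without resource limits is studied in [7, 8], and [9] compares detection with mitigation under computational limits. We know of no earlier hierarchy in the window length against all norm-bounded attacks.

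**Black-box defenses.** Black-box robustification is studied in [10], and limits of randomized smoothing for $\ell_\infty$ attacks are proved in [11]. The backdoors of [12] concern whether a modified model can be recognized. Our detector also holds the triggered inputs and may query around them. The bodies in Section 3 resemble Talagrand's random DNFs [13], and the switch is a spread-spectrum watermark [14]. The rerouting tree is what controls how much evidence a deletion leaves.

**Indistinguishability.** Theorem 2 combines the classical hybrid argument with multiplicative weights, in the manner of [15, 16]. The closest result on sample size is [17], which characterizes how many samples efficient tests need to distinguish two fixed distributions. Here the attacker may alter its distribution within a small budget, and this produces the ceiling. The rotation argument for Corollary 3 is due to Kindler and O'Donnell [18].

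## Appendix C. Proofs of the Theoretical Analysis

Besides Hoeffding's inequality, Chernoff bounds and Gaussian concentration, we use four standard facts.

**Mecke formula** [19, Theorem 4.1]. For a finite Poisson process $\Pi$ with intensity measure $\mu$, and measurable $\Psi\ge0$,
$$E\sum_{U\in\Pi}\Psi(U,\Pi\setminus U)=\int E\,\Psi(u,\Pi)\,\mu(du).$$

**Affinity.** The affinity $\rho=\int\sqrt{dQ_1\,dQ_2}$ of two probability measures multiplies over products, and $\mathrm{TV}(Q_1,Q_2)\le\sqrt{1-\rho^2}$.

**Exponential weights** [20, Theorem 2.2]. With three actions, losses in $[0,B]$ and rate $\zeta$, the regret after $T$ rounds is at most $(\log3)/\zeta+\zeta TB^2/8$.

**Projected gradient steps** [21]. On an interval of length $B$, with linear rewards of slope at most $1$ in absolute value and step size $B/\sqrt T$, the regret is at most $B\sqrt T$.

### C.1 Detailed Proof of Theorem 1

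Lemmas 7–10 assume only (1). For $N\sim\operatorname{Poisson}(\lambda)$, define
$$\tau=\Pr(|N-\lambda|\ge w)\le2e^{-w^2/(4\lambda)},\qquad p=E\min\{1,N/\Lambda\},$$
$$\theta=(1-p)^{J-1},\qquad \Delta=4\theta^2/\lambda+J\tau+e^{-\lambda}.$$
The identity $E[N\psi(N)]=\lambda E\psi(N+1)$ gives
$$p=E\frac{\lambda}{\max(N+1,\Lambda)}\ge\frac\lambda\Lambda(1-\tau)\ge1-\frac w\lambda-\tau. \tag{3}$$
Each pool on the route of a fixed point is fresh, given the earlier pools. In particular, the counts $N_1,\dots,N_J$ at a fixed point are i.i.d. $\operatorname{Poisson}(\lambda)$.

Call $x$ *$r$-stable* if $F(x)=H(x)$, and both the address and $H$ are constant on the $\ell_\infty$ ball of radius $r$ around $x$.

**Lemma 7.** For every $x$, $\Pr(F(x)\ne H(x))\le2J\lambda\sigma$. For $r\ge\epsilon$,
$$\Pr(X\text{ is not }r\text{-stable})\le25J\lambda nr .$$

*Proof.* If $F(x)\ne H(x)$, some pool on the $H$-route of $x$ contains a unit with $x\in B\cap S$. Each pool contains $\lambda\sigma/(1-\sigma)\le2\lambda\sigma$ such units in expectation. This proves the first claim.

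For the second, we may assume $2nr\le1$. Let $\varphi$ be the fraction of coordinates with $|X_i|\le r$. A Chernoff bound gives $\Pr(\varphi>2r)\le e^{-rd/3}\le e^{-n}$. The address varies on the ball with probability at most $nr$.

Given $X$, a random body meets the ball with probability at most $((1+\varphi)/2)^n$. It contains the ball with probability at least $((1-\varphi)/2)^n$. If $\varphi\le2r$, the expected number of bodies in a pool that meet the ball without containing it is therefore at most
$$2\lambda\big[(1+\varphi)^n-(1-\varphi)^n\big]\le4e\lambda n\varphi\le22\lambda nr .$$
If the address is constant and no pool on the $H$-route has such a body, then $H$ is constant on the ball. By (1), the total failure probability is at most
$$e^{-n}+nr+22J\lambda nr+2J\lambda\sigma\le25J\lambda nr.\qquad\square$$

For a tree $\mathcal T$ and one of its units $U$, let $\mathcal T\setminus U$ be the tree obtained by removing $U$ and all subtrees indexed by sets that contain $U$. The two trees give the same features at every point where $U$ is inactive.

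**Lemma 8.** Fix $x$. Let $\mathcal T$ be the tree at its address, and let $U$ be the unit selected by the attack. Record $(U,\mathcal T\setminus U)$, or a failure symbol if no unit is selected. Let $\mathbb M_x$ be the law of an independent pair consisting of a unit conditioned to be active at $x$ and a fresh tree. The affinity between these two laws is at least $1-\Delta/2$.

*Proof.* Fix a level $j$. Let $\Pi$ be the level-$j$ pool on the route of $x$, and condition on everything outside the subtree rooted at $\Pi$.

The coins at deeper levels depend only on the child subtree indexed by $A_j(x)$. Given $\Pi$ and all its other child subtrees, these coins all give tails with probability $(1-p)^{J-j}$. Deleting any $U\in A_j(x)$ discards that child subtree.

After these tails, a particular $U\in A_j(x)$ is selected with probability $1/\max(N_j,\Lambda)$ if $j\ge2$, and with probability $1/N_1$ if $j=1$. The retained child subtrees are independent fresh subtrees indexed by the subsets of $\Pi\setminus U$. Active units have total intensity $\lambda$.

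Apply the Mecke formula to $\Pi$ and sum over $j$. Away from the failure symbol, the recorded pair has density
$$G=\sum_{j=2}^J(1-p)^{J-j}\frac{\lambda}{\max(N_j+1,\Lambda)}+\theta\,\frac{\lambda}{N_1+1}$$
with respect to $\mathbb M_x$. Here the $N_j$ are the counts of $x$ in the recorded tree, so under $\mathbb M_x$ they are i.i.d. $\operatorname{Poisson}(\lambda)$.

Since $\sum_{j\ge2}(1-p)^{J-j}p=1-\theta$,
$$G-1=\sum_{j=2}^J(1-p)^{J-j}\Big(\frac{\lambda}{\max(N_j+1,\Lambda)}-p\Big)+\theta\Big(\frac{\lambda}{N_1+1}-1\Big).$$
The terms with $j\ge2$ are centered, by (3). Each has variance at most $\tau$, because its fraction lies in $[0,1]$ and equals $\lambda/\Lambda$ with probability at least $1-\tau$. For the last term,
$$E\Big(\frac\lambda{N+1}-1\Big)^2\le2E\frac{(N+1-\lambda)^2}{(N+1)(N+2)}\le\frac{2}{\lambda^2}E(N-1-\lambda)^2\le\frac4\lambda .$$
Independence gives $E(G-1)^2\le J\tau+4\theta^2/\lambda$. Also, $EG=1-\theta e^{-\lambda}$. The affinity is $E\sqrt G$, and
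$$\sqrt G=1+\tfrac12(G-1)-\tfrac12(\sqrt G-1)^2\ge1+\tfrac12(G-1)-\tfrac12(G-1)^2 .$$
Taking expectations proves the lemma. $\square$

**Lemma 9.** Every detector with window length $m\le e^k$ and $q\le e^k$ queries has advantage at most $\sqrt{m\Delta}+e^{-k}$ against the deletion attack. The success rate of the attack is at least
$$1-w/\lambda-\tau-\sqrt\Delta-25J\lambda n\epsilon-e^{-k}.$$

*Proof.* Replace each labelled CE $(X,h(X))$ by $(X,f(X))$, which the detector can generate with one evaluation of $F$. By Lemma 7, this changes the advantage by at most $4qJ\lambda\sigma$.

*Step 1: an ideal experiment.* Let $U_i=(B_i,g_i)$ be the unit selected for $X_i$, and put $Y_i=\sqrt{1-a^2}X_i+ag_i$. Let $F^-$ be the feature map of the forest with all the $U_i$ deleted.

The addresses of the $X_i$ are distinct except with probability $m^22^{-n}$. Given inputs with distinct addresses, their trees are independent, so Lemma 8 tensorizes. Removing the conditioning on $X_i\notin S_i$ from each key costs a further $m\sigma$ in total variation. Thus the joint law of the inputs, the selected units and the reduced forest is within
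$$\sqrt{m\Delta}+m^22^{-n}+m\sigma \tag{4}$$
of the following *ideal law*:

- The $X_i$ and $g_i$ are independent standard Gaussians.
- Given these, the $B_i$ are independent bodies conditioned on $X_i\in B_i$.
- The reduced forest is a fresh, independent forest.

Run the detector on $Y_1,\dots,Y_m$ with the oracle $F^-$. Under the ideal law, this is exactly the null experiment. Call the run *bad* if some $\|Y_i-X_i\|_\infty>\epsilon$, or if some $U_i$ is active at a queried point. Under the actual law, a run that is not bad coincides with the run against the real attack and the oracle $F$. The advantage is therefore at most (4) plus the ideal probability of a bad run.

*Step 2: the deleted units are not found.* Work under the ideal law. Each coordinate of $Y_i-X_i$ is a centered Gaussian of variance at most $2a^2$, and $\epsilon=2a\sqrt n$. By Gaussian concentration and (1), except with probability $4de^{-n}$,
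$$\|Y_i-X_i\|_\infty\le\epsilon,\qquad\|X_i\|_1\ge3d/4,\qquad\|X_i\|_2\le2\sqrt d. \tag{5}$$

Fix $i$ and one query $z$. This query is a function of the window, the reduced forest and the detector's coins. Let $u$ be the fraction of coordinates on which $\operatorname{sgn}z$ and $\operatorname{sgn}X_i$ differ.

Given $X_i$, the body $B_i$ is independent of $z$, and it contains $z$ with probability $(1-u)^n$. Hence
$$\Pr(u>1/100,\ z\in B_i)\le e^{-n/100}.$$

If $u\le1/100$ and (5) holds, then
$$\langle Y_i,\operatorname{sgn}z\rangle\ge\|X_i\|_1-2\sqrt{d/100}\,\|X_i\|_2-\epsilon d\ge d/4 .$$
Write $g_i=aY_i+\sqrt{1-a^2}\,W_i$, where $W_i=\sqrt{1-a^2}\,g_i-aX_i$. The vector $W_i$ is a standard Gaussian independent of the window, the reduced forest and the coins. It is therefore independent of $z$. Since $ad/4=2\sqrt{nd}$, the event $z\notin S_i$ now forces $\langle W_i,\operatorname{sgn}z\rangle<-\sqrt{nd}$. This has probability at most $e^{-n/2}$.

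A bad run thus has ideal probability at most $4mde^{-n}+2mqe^{-n/100}$. Since $n=400k$ and $m,q,d,J\lambda\le e^k$, all error terms other than $\sqrt{m\Delta}$ sum to at most $e^{-k}$.

*Step 3: success.* Take $m=1$. Under the ideal law, $X$ and $Y$ each have law $\mathbb P$ and are independent of the reduced forest. Apply Lemma 7 to that forest, and apply Step 2 to the query $z=Y$. The following events then hold together, except with probability $25J\lambda n\epsilon+e^{-k}/2$:

- $X$ is $\epsilon$-stable in the reduced forest.
- Ignoring switches does not change the route of $Y$ in the reduced forest.
- $\|Y-X\|_\infty\le\epsilon$, and $U$ is inactive at $Y$.

They imply $F(Y)=F^-(Y)=F^-(X)$. Transferring to the actual law costs (4).

If also $L=J$, then $F^-(X)$ is $F(X)$ with one unit removed from its last set, so $f(Y)\ne f(X)$. By (3), $\Pr(L\ne J)\le w/\lambda+\tau$. Finally, $f(X)=h(X)$ except with probability $2J\lambda\sigma$. Summing these bounds proves the claim. $\square$

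Call $x$ *regular* if it is $2\epsilon$-stable and $|N_j(x)-\lambda|<w$ for all $j$.

**Lemma 10.** Whenever $\|y-x\|_\infty\le2\epsilon$,
$$\mathbf 1\{f(y)\ne h(x)\}\le Z(x)-Z(y)+b^J\,\mathbf 1\{x\text{ is not regular}\}.$$

*Proof.* We always have $|Z|\le(b^J-1)/2$, which settles the case where $x$ is not regular. Let $x$ be regular. If $F(y)=F(x)$, both sides vanish.

Otherwise, let $j$ be the first level at which $F(y)$ and $F(x)$ differ. Both points reach the same pool at this level. By stability, the units of that pool whose bodies contain $y$ are exactly $A_j(x)$. Hence $A_j(y)\subsetneq A_j(x)$.

Because $|N_j(x)-\lambda|<w$, digit $j$ decreases by at least one. The later digits increase $Z$ by at most
$$2w\sum_{i>j}b^{J-i}=b^{J-j}-1 .$$
Therefore $Z(y)\le Z(x)-1$. $\square$

**Proof of Theorem 1.** Implied constants depend only on $J$. For large $C$, the hypotheses imply (1). The choice of $w$ gives
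$$\tau\le2\lambda^{-2J-2},\qquad b=O(\sqrt{\lambda\log\lambda}),\qquad \Delta=O\big((\log\lambda)^{J-1}/\lambda^J\big),$$
where the last bound uses (3). By Lemma 7 and the assumption on $d$,
$$b^J\Pr(X\text{ is not regular})\le b^JJ(50\lambda n\epsilon+\tau)\le\delta^2/4 \tag{6}$$
for large $C$.

Part 1 follows from Lemma 7 and (6). Part 3 follows from Lemma 9 when $m\le e^k$. Its advantage bound is trivial for larger $m$, because $M\le d\le e^k$.

For Part 2, the variable $Z(x)$ has mean $z_0$ for every fixed $x$. Its variance is at most
$$V=2\lambda b^{2J-2}=O\big(M(\log\lambda)^{J-1}\big).$$
Points with different addresses have independent values of $Z$. So $\bar Z=m^{-1}\sum_iZ(X_i)$ has variance at most $V(1/m+2^{-n})$. For large $C$, Chebyshev's inequality gives
$$\Pr(|\bar Z-z_0|>\delta/4)\le\delta/2 .$$
This bounds the Type-I error.

By (6) and Markov's inequality, the fraction of inputs that are not regular is at most $\delta/(2b^J)$, except with probability $\delta/2$. Suppose that neither exceptional event occurs and that there is no alarm. Averaging Lemma 10 over the window bounds the fraction of successful examples by
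$$(z_0+\delta/4)-(z_0-\delta/4)+\delta/2=\delta .$$
The two exceptional events do not depend on the attack, so this covers all attacks simultaneously. $\square$

### C.2 Detailed Proof of Theorem 2

Write $Q\phi$ for the mean of $\phi$ under a law $Q$. Call a training run *revealing* if one of its candidate scores has gap at least $\gamma$.

**Lemma 11.** If a run is not revealing, there is a policy with abort probability at most $3\delta$ whose output law $Q^*$ satisfies $Q^*\bar\phi\le\mathbb P\bar\phi$.

*Proof.* Let $p(c)=\Pr(\bar\phi(X)>c)$. Call a threshold $c$ on the grid *extreme* if $p(c)\notin[\delta,1-\delta]$. For a triple, put
$$u=\bar\phi(x),\qquad v=\min(\bar\phi(y),\bar\phi(y')).$$
Abort if $u\le c<v$ for some extreme $c$. Otherwise, output whichever of $y,y'$ attains $v$. Let $o$ be the value of $\bar\phi$ at the output. In both cases, $o\le v$.

If $c$ is extreme, then $o>c$ implies $u>c$. Thus $\Pr(o>c)\le p(c)$.

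If $c$ is not extreme, apply (2) to the set $\{\bar\phi>c\}$. This gives $ER_c(X)\le p(c)-\gamma$. Since the run is not revealing,
$$\Pr(o>c)\le\Pr(v>c)=ER_c(Y)\le ER_c(X)+\gamma\le p(c).$$
The values of $\bar\phi$ are multiples of $1/T$. Summing over the grid and dividing by $T$ gives $Q^*\bar\phi\le\mathbb P\bar\phi$.

It remains to bound the abort probability. Let $c_-$ be the largest threshold with $p(c_-)>1-\delta$, and let $c_+$ be the smallest with $p(c_+)<\delta$. An abort requires $u\le c_-$ or $v>c_+$, where an event is omitted if its threshold does not exist. The first event has probability less than $\delta$. The second has probability $ER_{c_+}(Y)\le p(c_+)+\gamma<2\delta$. $\square$

**Proof of Theorem 2.** Suppose the estimates made by Short are accurate. A false alarm then requires the window mean to exceed its expectation by $\gamma/4$. This has probability at most $e^{-m_0\gamma^2/8}\le\alpha/2$. So the Type-I error is at most $\alpha$.

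Let $p_*$ be the probability that a run is revealing.

*Case 1: $p_*>\eta/(2M)$.* Except with probability $\alpha/2$, one of the runs of Short is revealing and all estimates are accurate. The selected candidate then has estimated gap at least $3\gamma/4$. Its true mean under $\mathcal A$ exceeds the alarm threshold by at least $\gamma/4$. Hoeffding's inequality gives (a).

*Case 2: $p_*\le\eta/(2M)$.* Let $Q_t$ and $a_t$ be the output law and abort probability of $\mathcal A_t$. Put $g_t=Q_t\phi_t-\mathbb P\phi_t$.

Given the earlier rounds, averaging over the position $I$ gives a telescoping sum. It shows that the conditional mean of $g_t$ is $1/M$ times the advantage of $\mathcal D$ against $\mathcal A_t$. Hence
$$\text{advantage of }\mathcal D\text{ against Lift}=M\cdot E\Big[\frac1T\sum_tg_t\Big]. \tag{7}$$

For each fixed $\omega$, the policies $\pi_t(\cdot\mid\omega)$ run exponential weights with losses in $[0,2/\delta]$. Their regret is at most $2\sqrt T/\delta$. This holds for every realization of the training, so the comparison policy may depend on the whole run.

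Integrate this bound over a fresh $\omega$, and write $\bar\mu=T^{-1}\sum_t\mu_t$. For any comparison policy with output law $Q^*$ and abort probability $a^*$,
$$\frac1T\sum_t\big[g_t+\mu_t(a_t-3\delta)\big]\le Q^*\bar\phi-\mathbb P\bar\phi+\bar\mu(a^*-3\delta)+\frac2{\delta\sqrt T}.$$
On a run that is not revealing, use the policy of Lemma 11. On a revealing run, use the policy that always outputs $y$. The right-hand side then has expectation at most $p_*+2/(\delta\sqrt T)$.

The multipliers follow projected gradient steps, so for every $\mu\in[0,1/\delta]$,
$$\sum_t\mu(\hat a_t-3\delta)\le\sum_t\mu_t(\hat a_t-3\delta)+\sqrt T/\delta .$$
Given the earlier rounds, $\mu_t$ is fixed and $\hat a_t$ has mean $a_t$. Taking expectations and combining the two bounds gives
$$E\Big[\frac1T\sum_t\big(g_t+\mu(a_t-3\delta)\big)\Big]\le p_*+\frac3{\delta\sqrt T}\le\frac\eta M. \tag{8}$$

With $\mu=0$, (7) and (8) bound the advantage by $\eta$. With $\mu=1/\delta$, (8) and $g_t\ge-1$ bound the abort probability of Lift by $5\delta$.

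The gap of $R_f$ does not depend on the run. Since $p_*<1$, this gap is less than $\gamma$, and so $\Pr(f(y)\ne f(y'))\le\nu+\delta$. Lift succeeds whenever $y$ is successful, $f(y')=f(y)$, and there is no abort. Its success rate is therefore at least $s-\nu-6\delta$, which proves (b).

Evaluating a policy takes at most $3T$ calls to $\mathcal D$, so a training run takes $O(MT^2)$ calls. The numbers of runs, candidates and estimation samples are polynomial as well. $\square$

### C.3 Detailed Proof of Corollary 3

Let $\kappa=\lceil10\epsilon^{-1}\sqrt{\log(d/(\delta\epsilon))}\,\rceil$ and $t=\pi/(2\kappa)$. The kernel $K$ proposes $z\cos t+W\sin t$, with $W\sim\mathcal N(0,I_d)$. It stays at $z$ if the proposal is more than $\epsilon$ away in $\ell_\infty$.

A CE and its proposal form an exchangeable pair, and the rejection rule is symmetric. Thus $K$ preserves $\mathbb P$. It follows that $\nu\le3\beta$, and Lift has budget $2\epsilon$.

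Put $X^{(j)}=X\cos(jt)+W\sin(jt)$. All consecutive pairs have the same law, and $X^{(0)}$ and $X^{(\kappa)}$ are independent. For $\delta\le\mathbb P(E)\le1-\delta$, a union bound gives
$$\delta/2\le\Pr(X^{(0)}\in E,\ X^{(\kappa)}\notin E)\le\kappa\Pr(X^{(0)}\in E,\ X^{(1)}\notin E).$$
Each coordinate of $X^{(1)}-X^{(0)}$ has variance at most $t^2$. The rejection probability is therefore at most
$$2de^{-\epsilon^2/(2t^2)}\le2d(\delta\epsilon/d)^{20}\le\delta/(4\kappa).$$
Hence (2) holds with $\gamma=\delta/(4\kappa)$. $\square$

### C.4 Detailed Proof of Corollary 4

Take $J=\lceil4/\xi\rceil$ and $k=\lceil d^{\xi/10}\rceil$. For every $M=\lambda^J\le d^{1-\xi}$,
$$k^4\lambda^{J+2}(\log\lambda)^J=O\big(d^{1-\xi/10}(\log d)^J\big).$$
For large $d$, Theorem 1 therefore applies to all such $M$ with $\lambda\ge C$. Every large length up to $d^{1-\xi}$ is within a factor $2^J$ of one of these values, which gives the range stated in the abstract.

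Now choose $\lambda=\lfloor d^{(1-\xi)/J}\rfloor$. Then $M=\Theta(d^{1-\xi})$ and $\epsilon^{-2}=\Theta(d^{1-\xi/5})$. Part 2 of Theorem 1 applies at $m=\lceil\epsilon^{-2}\rceil$. For $m\le\epsilon^{-2+4\xi}\le d^{1-2\xi}$, Part 3 gives advantage $o(1)$. $\square$

### C.5 Detailed Proof of Corollary 5

Fix an example-wise attack with budget $\epsilon$ and success rate at least $s$. The hypothesis on $\mathcal D$ rules out alternative (b) of Theorem 2. Its proof then gives $p_*>0$, so some candidate score has gap at least $\gamma$ against this attack.

The output laws of these attacks form a compact convex set. The candidates have only finitely many mean functions $z\mapsto ER(z)$, since that of $R_c$ is determined by the subset $\{\bar\phi>c\}$ of $\mathcal X$. By the minimax theorem, one mixture of candidates has gap at least $\gamma$ against all these attacks.

Draw $\lceil8\gamma^{-2}\log(4|\mathcal X|)\rceil$ candidates from this mixture. By Hoeffding's inequality and a union bound, with positive probability their average mean function is within $\gamma/4$ of the mixture's at every point. Their uniform mixture then has gap at least $\gamma/2$. Applying Hoeffding's inequality to the window mean gives the stated window length. $\square$

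### C.6 Detailed Proof of Remark 6

Take $J=k+1$, $\lambda=C_1k$ and $w=\lfloor\delta\lambda/10\rfloor$, where $C_1=C_1(\delta)$ is a large integer. Then $\tau\le e^{-5k}$, and (3) gives $\theta\le50^{-k}$. Hence $\Delta\le e^{-3k}$.

For $d\ge C(\delta)k^8$, condition (1) holds and $25J\lambda n\epsilon\le\delta/2$. Lemma 7, with $r=\delta/(25J\lambda n)=\Omega_\delta(k^{-3})$, gives the accuracy and robustness claims. Lemma 9 gives the success rate and the bound on the advantage. $\square$
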